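# A Short Proof of the Overlap Formula for Transmission Risk in Steady-State Service Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Doroudi, Delasay, and Wickeham measure transmission risk in a service facility by $R_0^{\mathsf{sys}}$, the expected number of customers whom one infectious customer infects during a visit. Their main theorem concerns an ergodic queue with Poisson arrivals in steady state, where infectious status and the i.i.d. transmission thresholds are independent of the queue. It states that $R_0^{\mathsf{sys}}$ is twice the expected number of infections among the customers found on arrival. We prove this theorem, under the same hypotheses, by a single shift of the customer index. The shift replaces a distributional symmetry in the original argument that is false in general. We also rederive the closed form of $R_0^{\mathsf{sys}}$ for the stable first-come-first-served M/M/$c$ queue without recursions or double sums, and extend it from exponential to arbitrary threshold distributions.

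**Key words:** Disease spread, Service systems, Queueing theory, Sojourn time overlaps, Stationarity

## 1 Introduction

An infectious customer in a service facility can infect two kinds of people: (i) those who are already inside when the customer walks in, and (ii) those who walk in later. The first kind is easier to count, because the state found on arrival tells us who they are. The number of the second kind depends on the length of the visit, which may itself depend on later arrivals.

Kang et al. (2021) base their framework on the theorem that, in steady state, the two kinds contribute equally to the expected number of infections (their Proposition 1). The reason can be stated without notation. Suppose that a grocery store hands out numbered tickets at the door, and that the infectious shopper holds ticket $0$. In steady state, the pair of tickets $(0,k)$ behaves like the pair $(-k,0)$. The time two shoppers spend together does not depend on which of them is infectious. Shopper $0$ is therefore exactly as likely to infect shopper $k$ as shopper $-k$, and summing over $k$ gives the theorem.

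The contributions are as follows. We set out the model (Section 3), explain why the original symmetry claim must be replaced (Section 3.2), and prove the theorem in full generality (Section 4). We then evaluate the formula, for any threshold distribution, in the stable first-come-first-served (FCFS) M/M/1 queue (Section 4.1) and M/M/$c$ queue (Section 4.2). Section 5 treats non-Poisson arrivals and asymmetric transmission. Appendix A recovers the individual M/M/$c$ overlap transforms of Kang et al. in one calculation. The main theorem depends on none of the material that follows its proof.

## 2 Literature Review

Three lines of work bear on this paper. First, overlaps have been computed in particular queues. Palomo and Pender (2021) and Pender and Palomo (2021) study the overlap of customers $n$ and $n+k$ in single-server and infinite-server systems, and we index pairs as they do. The latter paper also finds the distribution of the number of customers that an arrival meets. Ko et al. (2023) approximate the mean and variance of this number in Erlang-A queues.

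Second, Newman and Pender (2026) study infection in single-server queues, including the mean and variance of the number infected in M/M/1 and G/M/1 systems. For M/M/1, they compute separately the probabilities of being infected by an earlier and by a later arrival, and find that the two agree (their Theorems 3.4 and 3.9). They also relate the mean number infected to the Laplace transform of the threshold, so we claim no novelty for the formula in Section 4.1.

Third, our tools are classical. Shifting an index inside a sum is the one-line proof of the mass-transport principle on $\mathbb Z$ (see Lyons and Peres 2016, Chapter 8). Shift invariance of the view from a typical arrival is a basic fact of Palm theory (Baccelli and Brémaud 2003, Chapter 1). Reading a Laplace transform as a race against an exponential clock belongs to the method of collective marks (Kleinrock 1975, Chapter 7). We prove what we need from these sources directly.

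Our closest predecessor is Kang et al. (2021), who give the only earlier argument for the general formula that we know of. The model, the formula, the M/M/$c$ results for exponential thresholds, and the intuition that either member of a pair could be the infectious one are all theirs. Our numbering and comparisons refer to the arXiv version of their paper.

## 3 Modeling Overlaps in a Service Facility

We use the model of Kang et al. An ergodic queueing system receives Poisson arrivals at rate $\lambda$ and is in steady state. Its state space $\mathcal S$ is countable, and state $s$ has $n(s)$ customers and probability $\pi(s)$. Nothing further is assumed about servers, service times, or scheduling.

Infectious status is independent of the evolution of the queue, so the infectious customer (IC) is a typical arrival. Number the arrivals in order by the integers, with the IC as customer $0$. Customer $k$ is present during $[a_k,d_k]$. We use two standard properties of this setting.

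- **(S) Steady state.** The view from customer $m$, namely $\omega_m=(a_{m+k}-a_m,\;d_{m+k}-a_m)_{k\in\mathbb Z}$, has the same distribution for every $m$.
- **(P) PASTA.** Poisson arrivals that the system cannot anticipate see time averages (Wolff 1982). Thus, as in Kang et al., the state just before the IC arrives is $s$ with probability $\pi(s)$.

Property (S) is the meaning of steady state when time is counted in arrivals. It also holds if steady state is defined in clock time. In that case, with $\overline{\mathbb E}$ denoting time-stationary expectation, the view from a typical arrival is defined by

$$\mathbb E f(\omega_0)=\frac1{\lambda t}\,\overline{\mathbb E}\sum_{m:\,0<a_m\le t}f(\omega_m)$$

for measurable $f$ with values in $[0,1]$ and any $t>0$. Replacing $f(\omega_m)$ by $f(\omega_{m+1})$ changes the sum by at most $1$, because the difference telescopes. Letting $t\to\infty$ gives $\mathbb Ef(\omega_1)=\mathbb Ef(\omega_0)$, and hence (S).

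### 3.1 Overlaps and the $R_0^{\mathsf{sys}}$ metric

For distinct customers $j$ and $k$, put

$$O_{j,k}=O_{k,j}=\min(d_j,d_k)-\max(a_j,a_k).$$

This is their sojourn time overlap if they meet, and it is negative otherwise. All customers except the IC are susceptible, and the IC infects customer $k$ when $O_{0,k}\ge\theta_k$. The thresholds $\theta_k$ are i.i.d. copies of a random variable $\theta\ge0$, and they and $\theta$ are independent of the queue. The expected number of infections is therefore

$$R_0^{\mathsf{sys}}=\sum_{k\ne0}\mathbb P(O_{0,k}\ge\theta).\tag{1}$$

Given that the IC finds state $s$, let $W_1^{(s)},\dots,W_{n(s)}^{(s)}$ be its overlaps with the customers it finds, listed in any order.

### 3.2 Model implications: comparing two notions of symmetry

Kang et al. (Appendix A) count the earlier customers and the later customers whose overlap with the IC lies in $(0,t]$. They assert that the two counts have the same distribution for every $t$. They then write $R_0^{\mathsf{sys}}$ as an expected Stieltjes integral against these counts.

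The assertion fails in general. Letting $t\to\infty$, it would imply that the total numbers of earlier and later customers met have the same distribution. Consider the M/M/$\infty$ queue with arrival and service rates both equal to $1$. The IC finds a Poisson number of customers with mean $1$, so it meets no earlier customer with probability $e^{-1}$. It meets no later customer when its service ends before the next arrival, which has probability $1/2$.

The theorem is unaffected, since it concerns only means. The proof below compares one pair of customers with one other pair, and needs neither the counting processes nor the integrals.

## 4 The Shift Argument and Worked Examples

The following is the main theorem of Kang et al.

**Proposition 1.** *In the model of Section 3, for any distribution of the threshold $\theta\ge0$,*

$$R_0^{\mathsf{sys}}=2\sum_{s\in\mathcal S}\pi(s)\sum_{i=1}^{n(s)}\mathbb P\big(W_i^{(s)}\ge\theta\big).\tag{2}$$

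*Proof of Proposition 1.* By (S), $O_{0,k}$ has the same distribution as $O_{-k,0}$, which equals $O_{0,-k}$. The terms $k$ and $-k$ of (1) are therefore equal, so

$$R_0^{\mathsf{sys}}=2\,\mathbb E\,\#\{k\ge1:O_{0,-k}\ge\theta\}.$$

An earlier customer who has already left has $O_{0,-k}<0$, so only the customers whom the IC finds are counted. Conditioning on the state found and using (P) gives (2). $\square$

All terms are nonnegative, so no integrability assumption is needed, and (2) holds even when both sides are infinite.

We now evaluate (2) in FCFS queues with $c$ exponential servers of rate $\mu$ and load $\rho=\lambda/(c\mu)<1$. The customers found are listed in order of arrival. Let

$$T_j\sim\operatorname{Erlang}(j,c\mu),\qquad V\sim\operatorname{Exp}(c\mu-\lambda),\qquad Z\sim\operatorname{Exp}(2\mu)$$

be independent of one another and of $\theta$. We need only one series, the one behind the classical M/M/$c$ waiting time distribution:

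$$\sum_{j\ge1}(1-\rho)\rho^{j-1}\,\frac{(c\mu)^jt^{j-1}e^{-c\mu t}}{(j-1)!}=(c\mu-\lambda)e^{-(c\mu-\lambda)t}.\tag{3}$$

It says that mixing the laws of the $T_j$ with weights $(1-\rho)\rho^{j-1}$ gives the law of $V$.

When $\theta\sim\operatorname{Exp}(\alpha)$, we write $\eta=\alpha/\mu$. For $X\ge0$ independent of $\theta$, we then have $\mathbb P(X\ge\theta)=1-\widetilde X(\alpha)$, where $\widetilde X(\alpha)=\mathbb Ee^{-\alpha X}$.

### 4.1 Evaluating $R_0^{\mathsf{sys}}$ in the M/M/1 model

**Proposition 2.** *In the steady-state M/M/1/FCFS queue with $\rho<1$, for any threshold distribution,*

$$R_0^{\mathsf{sys}}=\frac{2\rho}{1-\rho}\,\mathbb P(V\ge\theta).$$

*If $\theta\sim\operatorname{Exp}(\alpha)$, the last factor is $\eta/(\eta+1-\rho)$.*

*Proof of Proposition 2.* The IC finds at least $j$ customers with probability $\rho^j$. The $j$th of them then leaves before the IC, after a time distributed as $T_j$. By (2), $R_0^{\mathsf{sys}}=2\sum_{j\ge1}\rho^j\,\mathbb P(T_j\ge\theta)$, and (3) gives the formula. For exponential thresholds, $\mathbb P(V\ge\theta)=\alpha/(\alpha+\mu-\lambda)$. $\square$

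### 4.2 Evaluating $R_0^{\mathsf{sys}}$ in the M/M/$c$ model

Kang et al. compute the transform of each $W_i^{(s)}$ in three cases, using a recursion for a Coxian distribution, and then sum over $i$ and $s$. These steps can be avoided by sorting the customers according to whether they are still present when the IC begins service.

Let $N$ be the number of customers that the IC finds, and let $C=\mathbb P(N\ge c)$ be the Erlang-C probability. The balance equations are $\lambda\pi(s-1)=\min(s,c)\mu\,\pi(s)$ for $s\ge1$. Iterating them for $s>c$, and summing them over all $s$, gives respectively

$$\mathbb P(N\ge c+j-1)=C\rho^{j-1}\quad(j\ge1),\qquad \mathbb E\min(N,c)=c\rho.\tag{4}$$

**Proposition 3.** *In the steady-state M/M/$c$/FCFS queue with $\rho<1$, for any threshold distribution,*

$$\frac{R_0^{\mathsf{sys}}}2=\frac{C}{1-\rho}\,\mathbb P(V\ge\theta)+(c-1)C\,\mathbb P(V+Z\ge\theta)+c(\rho-C)\,\mathbb P(Z\ge\theta).\tag{5}$$

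*Proof of Proposition 3.* By (2), the left side is the expected number of infections among the $N$ customers found. If $N\ge c$, the IC waits until $N-c+1$ of them have left. Given $N$, these departures occur after independent $\operatorname{Exp}(c\mu)$ gaps.

*Customers who have left when the IC begins service.* By (4), the wait includes a $j$th departure with probability $C\rho^{j-1}$. That departure ends an overlap distributed as $T_j$. These customers contribute $\sum_{j\ge1}C\rho^{j-1}\mathbb P(T_j\ge\theta)$, which by (3) is the first term of (5).

*Customers who remain.* Under FCFS, all of them are in service when the IC begins service. Each overlap then continues until the first of two services ends. By memorylessness, this extra time is distributed as $Z$ and is independent of the past.

With probability $C$, the IC has waited. In that case $c-1$ customers remain, and by (3) and (4) the wait is distributed as $V$. This gives the second term. Otherwise the wait is zero and all $N$ customers remain. Since $\mathbb E[N;N<c]=c\rho-cC$ by (4), this gives the third term. $\square$

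The closed form in Proposition 3 of Kang et al. follows by substitution.

**Corollary 1.** *If, in addition, $\theta\sim\operatorname{Exp}(\alpha)$, then*

$$R_0^{\mathsf{sys}}=2\left(\frac{\rho C}{1-\rho}+c\rho-\frac1{\eta+2}\left(C\,\frac{2c\rho-c\eta}{\eta+c-c\rho}+2c\rho\right)\right).$$

*Proof of Corollary 1.* Put $D=\eta+c-c\rho$, so that $\widetilde V(\alpha)=c(1-\rho)/D$ and $\widetilde Z(\alpha)=2/(\eta+2)$. Each probability in (5) is one minus a transform. The three coefficients add up to $\rho C/(1-\rho)+c\rho$, and the weighted transforms add up to

$$\frac{cC}{D}+\frac{2c(c-1)(1-\rho)C}{(\eta+2)D}+\frac{2c(\rho-C)}{\eta+2}=\frac1{\eta+2}\left(\frac{cC}{D}\Big[\eta+2+2(c-1)(1-\rho)-2D\Big]+2c\rho\right).$$

The expression in square brackets equals $2\rho-\eta$. $\square$

## 5 Model Extensions and Concluding Remarks

### 5.1 Other arrival processes

The proof of Proposition 1 uses Poisson arrivals only through (P). Formula (2) therefore holds in any system satisfying (S), provided that $\pi$ is replaced by the distribution of the state found by an arrival.

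### 5.2 Asymmetric transmission

Masks or airflow may make transmission more likely in one direction than in the other. Let $g(j,k)$ be the probability that customer $j$ would infect customer $k$ if $j$ were the IC, and assume the steady-state property $g(j+1,k+1)=g(j,k)$. The same shift gives

$$R_0^{\mathsf{sys}}=\sum_{k\ge1}\big(g(0,-k)+g(-k,0)\big).$$

Again, only pairs formed by an arrival and an earlier customer need to be analyzed. Kang et al. (Appendix E) make this reduction for position-dependent rates in the M/M/1/FCFS queue by appealing to time reversibility. The shift shows that reversibility is not needed.

### 5.3 Concluding remarks

The factor of two in the overlap formula comes from two facts: the steady-state law of a pair of customers is unchanged by a shift of their indices, and their overlap is symmetric. Both facts concern a single pair, which is all that a mean requires. As Section 3.2 shows, they do not make the earlier and later counts equal in distribution, so results on variances or tails need further information about the queue.

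## Appendix A: Individual Overlap Transforms in the M/M/$c$ Model

Proposition 3 of Kang et al. also lists the transforms $\widetilde W_i^{(s)}(\alpha)$. We did not need them above, but all three of their cases follow from one calculation.

**Proposition 4.** *In the M/M/$c$/FCFS queue, let $1\le i\le s$, and put $u=(i-c)^+$ and $w=(s+1-c)^+-u$. For $\alpha>0$ and $\eta=\alpha/\mu$,*

$$\widetilde W_i^{(s)}(\alpha)=\left(\frac c{\eta+c}\right)^{u}\left(\frac1{\eta+1}+\left(\frac{c-1}{\eta+c}\right)^{w}\frac{\eta}{(\eta+1)(\eta+2)}\right).$$

*Proof of Proposition 4.* Start an independent clock $\theta\sim\operatorname{Exp}(\alpha)$ when the IC arrives. Let $X$ and $Y$ be the times from then until customer $i$ and the IC leave, respectively. Then

$$\widetilde W_i^{(s)}(\alpha)=\mathbb P(\min(X,Y)<\theta)=\mathbb P(X<\theta)+\mathbb P(Y<\theta<X).$$

Under FCFS, both events on the right require customer $i$ to be in service before the clock rings. This takes $u$ departures and has probability $(c/(\eta+c))^u$. From that moment, by memorylessness, the first event has probability $1/(\eta+1)$. The second requires the following, in order:

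1. The other $c-1$ servers produce the $w$ departures that admit the IC to service, before customer $i$ leaves or the clock rings. This has probability $((c-1)/(\eta+c))^w$.
2. The IC finishes before customer $i$ leaves or the clock rings. This has probability $1/(\eta+2)$.
3. The clock rings before customer $i$ leaves. This has probability $\eta/(\eta+1)$.

Multiplying these conditional probabilities and adding the two events gives the formula. $\square$

The cases $s<c$, $i\le c\le s$, and $c<i\le s$ of Kang et al. correspond to $(u,w)=(0,0)$, $(0,s-c+1)$, and $(i-c,s-i+1)$, respectively.
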